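# On the Price of Integrality in Risk-Averse Multistage Capacity Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the risk-averse capacity planning model of Yu and Shen, in which indivisible units are installed irreversibly at $M$ facilities over $T$ periods. We assume, as their experiments do, that all facilities and periods share one unit size and one maintenance cost $f$. Their rounding algorithm then exceeds the linear programming bound by at most $TMf$. We determine, up to absolute constants, how far a guarantee of this kind can be improved. Let $\Lambda$ bound the operational cost of shifting one unit's workload along a path through all facilities, and let each scenario contain at most $B$ branching nodes. For $\Lambda\le f$, the worst-case additive integrality gap of the multistage model is
$$\Theta\Big(T\big(f+\Lambda\sqrt{\min\{B+\log 2T,\ \log 2M\}}\big)\Big).$$
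The two-stage model obeys the same formula without the term $B$. We also find both orders for $\Lambda>f$. The results hold for all risk parameters. The lower bounds come from explicit instances on a line, and deterministic polynomial-time algorithms attain the upper bounds.

**Keywords:** Multistage stochastic integer programming; risk-averse optimization; integrality gap; discrepancy theory; capacity planning

## 1 Introduction

Capacity often comes in indivisible units, such as chargers, machines or generators, that stay where they are installed. Planning models therefore contain integer variables that can only grow over time. Under uncertain demand, a standard approach is to solve the linear programming (LP) relaxation and round its solution. The rounding loss limits the quality of the plan, and it also blurs LP-based comparisons between two-stage and multistage planning.

In this paper, we study this loss in the model of Yu and Shen (2024), where maintenance and operational costs are evaluated by the expected conditional risk measures (ECRMs) of Homem-de-Mello and Pagnoncelli (2016). Ahmed and Sahinidis (2003) and Huang and Ahmed (2009) developed LP rounding schemes for risk-neutral multistage capacity planning. Yu and Shen extended this approach to ECRMs. Their Proposition 4 bounds the loss by the cost of maintaining one extra unit at every facility in every period. That bound ignores the ability of nearby facilities to share a unit. Sharing is difficult because a unit cannot be moved later and its location must be chosen before later demand is known.

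Related rounding problems arise in discrepancy theory. Roth (1954) and Halász (1981) proved that $R$ points in the unit square have discrepancy $\Omega(\sqrt{\log R})$ in $L_2$ and $L_1$, respectively, and Graham (2020) expressed such bounds as transport costs. Doerr (2007) rounded a matrix known in advance with logarithmic error in all rectangles. Aistleitner et al. (2018) obtained polylogarithmic discrepancy for arbitrary measures. Chairman assignment (Tijdeman, 1980; Coppersmith et al., 2011) and online apportionment (Cembrano et al., 2025) round sequentially, but measure the error at individual sites. To our knowledge, the order of the rounding loss in capacity planning with shared units has not been determined.

We determine it for a common unit size and a common maintenance cost $f$. Our work goes beyond Yu and Shen (2024) in three respects. First, we construct scenario trees on which the loss per period grows as the square root of the number of branchings. Second, we give algorithms that match our lower bounds in every parameter. Third, we show that the two-stage and multistage models have different losses. For example, when the network length $\Lambda$ of Section 2 equals $f$ and branching is unrestricted, the results are as follows.

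| | Loss per period relative to the LP bound |
|---|---|
| Guarantee of Yu and Shen | $Mf$ |
| Multistage model, worst case | $\Theta\big(f\sqrt{\min\{T,\log 2M\}}\big)$ |
| Two-stage model, worst case | $\Theta\big(f\sqrt{\min\{\log 2T,\log 2M\}}\big)$ |

Section 2 sets up the models. Section 3 states the main theorem, the lower bounds and their consequences for model choice. Section 4 gives the algorithms, and Section 5 concludes. Proofs are in the appendices. Logarithms are to base 2, and implied constants are absolute. For a vector $v$, we write $v_{[i]}=v_1+\dots+v_i$. For a nonnegative vector, $|v|$ is the sum of its entries.

## 2 Problem Formulations

There are $T$ periods, $M$ facilities and finitely many customer sites. One unit of capacity serves $h>0$ units of demand and costs $f>0$ per period to maintain. **Throughout, $h$ and $f$ do not depend on the facility or the period.** Serving one unit of the demand of site $j$ from facility $i$ in period $t$ costs $c_{tij}\ge0$. Define
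$$\ell_i=h\max_{t,j}|c_{tij}-c_{t,i+1,j}|,\qquad i=1,\dots,M-1,$$
and let the *network length* $\Lambda>0$ be an upper bound on $\sum_i\ell_i$.

Suppose that the costs are distances in a fixed metric. If the facilities are numbered in depth-first order along a minimum spanning tree, then $\sum_i\ell_i$ is at most $2h$ times the length of that tree. Both numerical studies of Yu and Shen are of this type. Our upper bounds do not require metric costs.

### 2.1 Scenario Tree and Risk Measure

Demand is given by an explicit scenario tree with root $1$ and all leaves in period $T$. Node $n$ has period $t_n$, probability $p_n>0$, demand vector $d_n$ and set of children $\mathcal C(n)$. A node is *branching* if it has at least two children. Each scenario contains at most $B$ branching nodes, where $0\le B\le T-1$.

A *plan* assigns a cumulative capacity vector $x_n\in\mathbb R^M_+$ to each node and is nondecreasing along each scenario. The cost at node $n$ is
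$$g_n(x_n)=f|x_n|+\min\Big\{\sum_{i,j}c_{t_nij}y_{ij}:\ \sum_iy_{ij}=d_{nj},\ \sum_jy_{ij}\le hx_{ni},\ y\ge0\Big\},$$
which is $+\infty$ if the demand cannot be met. The ECRM objective is
$$\mathbb F(x)=g_1(x_1)+\sum_{n\text{ not a leaf}}p_n\,\rho_n\big(g_m(x_m):m\in\mathcal C(n)\big).$$
Here $\rho_n=(1-\lambda_t)\mathbb E+\lambda_t\mathrm{CVaR}_{\alpha_t}$ under the conditional distribution on $\mathcal C(n)$, with $t=t_n+1$, $\lambda_t\in[0,1]$ and $\alpha_t\in(0,1)$. We use only that $\rho_n$ is monotone, is translation invariant, and is at least the conditional mean.

### 2.2 Two-Stage and Multistage Programs

The multistage value $z^{MS}$ is the minimum of $\mathbb F$ over integer plans. The two-stage value $z^{TS}$ is the minimum over integer plans in which $x_n$ depends only on $t_n$. Dropping integrality gives $z^{MSLP}$ and $z^{TSLP}$. The value of multistage programming and the two *integrality gaps* are
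$$\mathrm{VMS}=z^{TS}-z^{MS},\qquad G^{MS}=z^{MS}-z^{MSLP},\qquad G^{TS}=z^{TS}-z^{TSLP}.$$

Fix the risk parameters. Let $\Gamma^{MS}$ and $\Gamma^{TS}$ be the suprema of the two gaps over all instances with given $M,T,B,f,\Lambda$. They are the best additive guarantees, in terms of these parameters, that any algorithm can have relative to the LP bound. Rounding every capacity up shows that both are at most $TMf$.

## 3 Integrality Gaps in Risk-Averse Capacity Planning

Define
$$\bar M=M\min\{1,f/\Lambda\},\qquad \kappa(B)=\min\{B+\log 2T,\ \log(2+\bar M)\}.$$

**Theorem 1.** *For all $M,T,B,f,\Lambda$ and all risk parameters,*
$$\Gamma^{MS}=\Theta\Big(T\min\big\{Mf,\ f+\Lambda\sqrt{\kappa(B)}\big\}\Big),\qquad \Gamma^{TS}=\Theta\Big(T\min\big\{Mf,\ f+\Lambda\sqrt{\kappa(0)}\big\}\Big).$$

Thus $TMf$ has the right order when $\Lambda\ge Mf$. It can be improved by an unbounded factor when $M\to\infty$ and $\Lambda=o(Mf)$.

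### 3.1 The Cost of Relocating Capacity

For $v\in\mathbb R^M$, let $\|v\|_\ell=\sum_{i<M}\ell_i|v_{[i]}|$.

**Proposition 1.** *If $x,X\in\mathbb R^M_+$ and $|X|\ge|x|$, then at every node*
$$g_n(X)\le g_n(x)+f(|X|-|x|)+\|X-x\|_\ell.$$
*If $x$ and $X$ differ only within a group of consecutive facilities, the last term may be computed within that group.*

**Example 1.** Let $h=1$, and place $M\ge2$ facilities evenly on a segment of length $\Lambda$, with costs equal to distances. At each facility there is a customer with demand $1/M$ in every period. The LP serves all customers locally. The algorithm of Yu and Shen then installs one unit at each facility and keeps the local allocation, at total cost $TMf$. A single unit can serve all customers at total cost at most $T(f+\Lambda)$. Improving their guarantee therefore requires a different algorithm.

### 3.2 Lower Bound for the Multistage Model

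From now on, let $\gamma=\lceil\Lambda/f\rceil$.

**Theorem 2.** *Let $J\ge1$ be an integer with $J\le B$, $2J\le T$ and $\gamma32^J\le M$. There is an instance on a line, with $2^J$ equally likely scenarios, such that $G^{MS}\ge10^{-4}\,T\Lambda\sqrt J$ for all risk parameters.*

The instance has $h=1$ and sites $0,\delta,\dots,\Lambda-\delta$, where $\delta=\Lambda/(\gamma32^J)$. Each site has a facility and a customer, and costs are distances. For $j=0,\dots,J$, partition $[0,\Lambda)$ into half-open *level-$j$ cells* of length $32^j\delta$.

There is no demand in period 1. In period $j+1$, for $j=1,\dots,J$, an independent fair coin $\xi_j$ is observed, and every level-$j$ cell gains one permanent unit of demand:

- if $\xi_j=0$, the whole unit appears at the left endpoint of the cell;
- if $\xi_j=1$, half appears at the left endpoint and half at the midpoint.

Demand is constant after period $J+1$.

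Each batch creates a rounding error at its own spatial scale. Earlier units cannot cancel this error, because they were placed before the coin was seen. Later units are too few to repair it. The proof shows that the $J$ errors combine to a loss of order $\Lambda\sqrt J$ in every remaining period.

### 3.3 Lower Bound for the Two-Stage Model

Irreversibility causes a loss even without uncertainty. The next bound adapts the theorem of Halász, using the connection with transport costs described by Graham (2020).

**Theorem 3.** *There are absolute constants $c>0$ and $R_0$ with the following property. If $R$ is an integer with $R_0\le R\le T$ and $\gamma R\le M$, then some single-scenario instance on a line has $G^{TS}=G^{MS}\ge cT\Lambda\sqrt{\log R}$.*

For $f=\Lambda$, Theorem 2 reaches a loss of order $f\sqrt{\log M}$ per period with a horizon of $O(\log M)$. By Theorem 1, the two-stage model needs a horizon of $M^{\Omega(1)}$ to reach the same loss.

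### 3.4 Consequences for Model Choice

Yu and Shen estimate the VMS before solving the multistage model. Two of their estimates use LP relaxations: the upper bound $\mathrm{VMS}^{UB}$ of their Theorem 2 and the lower bound $\mathrm{VMS}^{LB1}$ of their Corollary 1. Let $\mathrm{VMS}^{LP}=z^{TSLP}-z^{MSLP}$.

**Corollary 1.** *On every instance,*
$$-\Gamma^{TS}\le\mathrm{VMS}^{LP}-\mathrm{VMS}\le\Gamma^{MS},\qquad \mathrm{VMS}^{UB}-\mathrm{VMS}\ge G^{MS},\qquad \mathrm{VMS}-\mathrm{VMS}^{LB1}\ge G^{TS}.$$
*On the instances of Theorem 2 with $f=\Lambda$ and $T=2J$, we have $\mathrm{VMS}^{LP}-\mathrm{VMS}=\Omega(fT^{3/2})$ as $J\to\infty$.*

Two LP values therefore locate the VMS to within the bounds of Theorem 1. The worst-case errors of $\mathrm{VMS}^{UB}$ and $\mathrm{VMS}^{LB1}$ are at least $\Gamma^{MS}$ and $\Gamma^{TS}$, respectively, and this remains true if their rounding steps are replaced by optimal ones.

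## 4 Approximation Algorithms

We first reduce the problem to rounding with exact totals. Let $x$ be an optimal LP plan, and put $Q=4(M+T)$. Round every entry of $x$ up to a multiple of $1/Q$. This raises each node cost by at most $f/4$.

Next, go down the tree with a *carry* vector, initially zero. At node $n$, add the capacity increment to the inherited carry. Split the sum into a new carry of total less than 1 and a vector $b_n$ of integer total. Both parts are nonnegative, with entries that are multiples of $1/Q$. Let $\bar x_n$ be the sum of the vectors $b_m$ on the path from the root to $n$.

A *rounding* is an integer plan $\bar X$ with $|\bar X_n|=|\bar x_n|$ at every node. Its *error* is $D_n=\bar X_n-\bar x_n$. Let $X_n$ be $\bar X_n$ plus one unit at facility $M$, which covers the carry. Proposition 1 gives
$$g_n(X_n)\le g_n(x_n)+2f+\Lambda+\|D_n\|_\ell.\tag{1}$$
The integer part of $b_n$ can be installed without error, so we assume $|b_n|<M$ when constructing roundings.

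Our first rule is a derandomized form of systematic sampling (Madow, 1949). For $u\in\{0,1/Q,\dots,(Q-1)/Q\}$, let $Z_n(u)$ be the integer vector with prefix sums $\lfloor(b_n)_{[i]}+u\rfloor$. At node $n$, install the vector $Z_n(u)$ that minimizes $\sum_i\ell_i(D_n)_{[i]}^2$.

**Proposition 2.** *This rule gives a rounding with $\|D_n\|_\ell\le\Lambda\sqrt{t_n}/2$. Hence*
$$\mathbb F(X)\le z^{MSLP}+\sum_{t=1}^T\big(2f+\Lambda+\Lambda\sqrt t/2\big).$$

The logarithmic terms in Theorem 1 need a further tool. A *packet* is a multiset of $Q$ particles located on $\{0,\dots,K-1\}$. Packets arrive one at a time, and each must be answered with a single site before the next arrives. After $k$ packets, define
$$F_k(y)=\#\{\text{answers}\le y\}-\tfrac1Q\#\{\text{particles}\le y\}.$$

**Proposition 3.** *Let $K\ge2$ be a power of two and let $Q\ge\log K$. There is a deterministic rule with $\sum_yF_k(y)^2=O(K\log K)$ for every $k$. It answers $k$ packets in time polynomial in $k$, $K$ and $Q$.*

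We apply this rule once with the facilities as sites and once with the periods as sites. Let $\hat D_n$ be the maximum of $\|D_m\|_\ell$ over $n$ and its siblings.

**Proposition 4.** *Each of the following can be computed in polynomial time:*

*(i) a rounding with $\|D_n\|_\ell=O(\Lambda\sqrt{\log 2M})$ at every node;*

*(ii) a rounding in which the values $\hat D_n$ sum to $O(T\Lambda\sqrt{B+\log 2T})$ along every scenario.*

**Theorem 4.** *For rational data, a deterministic polynomial-time algorithm finds an integer multistage plan $X$ with*
$$\mathbb F(X)\le z^{MSLP}+O\Big(T\min\big\{Mf,\ f+\Lambda\sqrt{\kappa(B)}\big\}\Big).$$
*The same holds for the two-stage model with $z^{TSLP}$ and $\kappa(0)$.*

The rule of Proposition 2 is simple and has small constants. The rule of Proposition 3 has large constants and a running-time bound of high degree, and we do not propose it for practical use.

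## 5 Conclusion

For a common unit size and maintenance cost, we determined the worst-case integrality gaps of risk-averse two-stage and multistage capacity planning up to absolute constants. The guarantee $TMf$ has the right order for widely separated facilities. For nearby facilities, the loss is governed by the network length and the number of branchings. The risk parameters do not affect its order.

Several questions remain. Our lower bounds concern guarantees relative to the LP bound, and stronger relaxations could do better. The instance of Theorem 2 is stagewise dependent, and we do not know whether stagewise independence removes the term $B$. Finally, our bounds are tight over all networks of a given length, but a particular network may allow a smaller loss.

## Appendix A: Proofs of the Bounds

### Proof of Proposition 1

Add $|X|-|x|$ to the last coordinate of $x$. This raises $g_n$ by at most $f(|X|-|x|)$ and leaves $\|X-x\|_\ell$ unchanged. We may thus assume $|X|=|x|$, and also $g_n(x)<\infty$.

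Let $\pi$ be the order-preserving transport plan from $x$ to $X$. It sends mass $|(X-x)_{[i]}|$ across the link between $i$ and $i+1$. Given an optimal allocation $y$ for $x$, set
$$y'_{i'j}=\sum_{i:x_i>0}\pi_{ii'}y_{ij}/x_i.$$
This allocation meets the demand, and $\sum_jy'_{i'j}\le hX_{i'}$. At most $h\pi_{ii'}$ units of demand move from $i$ to $i'$. Their extra cost is at most $\pi_{ii'}$ times the sum of the $\ell$-values between $i$ and $i'$. Summing gives $\|X-x\|_\ell$. The same argument applies within a group. ∎

### Instances on a line

In all lower-bound instances, $h=1$, costs are distances on a line, and every customer is located at a facility. Any remaining facilities are placed at the last site. Demand is nondecreasing along each scenario, and $|d_n|$ depends only on $t_n$. The plan $x_n=d_n$ is therefore LP-optimal, with value $\sum_np_nf|d_n|$.

Fix an optimal integer plan $X$, and let $w_n=g_n(X_n)-f|d_n|\ge0$. Since each $\rho_n$ is at least the mean,
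$$G^{MS}\ge\sum_np_nw_n.\tag{2}$$

At a given node, let $e=|X_n|-|d_n|$, and let $F(y)$ be capacity minus demand in $(-\infty,y]$. Let $I(y)$ be the idle capacity in $(-\infty,y]$ under an optimal allocation. Then $I$ increases from $0$ to $e$, and the net flow across $y$ is $F(y)-I(y)$. Hence
$$w_n\ge fe+\int|F-I|.\tag{3}$$

### Proof of Theorem 2

We use the weak-type inequality of Burkholder (1973, Theorem 3.1). For a martingale $Y_0=0,Y_1,\dots,Y_J$ and $u>0$,
$$u\,\Pr\Big[\Big(\sum_j(Y_j-Y_{j-1})^2\Big)^{1/2}\ge u\Big]\le3\,\mathbb E|Y_J|.\tag{4}$$

Fix a period $t\ge J+1$. Its nodes correspond to $\xi\in\{0,1\}^J$, and we write $F^\xi$, $e^\xi$ and $w^\xi$ for the quantities above. We claim that
$$\mathbb E\,w^\xi\ge\Lambda\sqrt J/5000.\tag{5}$$
If $\mathbb E\,e^\xi>\gamma\sqrt J$, this follows from (3) and $\gamma f\ge\Lambda$. Assume therefore that $\mathbb E\,e^\xi\le\gamma\sqrt J$.

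Let $P_j$ replace a function by its average on each level-$j$ cell, and put $\Delta_j=P_{j-1}-P_j$. There are $N_j=\gamma32^{J-j}$ level-$j$ cells. Let $y$ be uniform on $[0,\Lambda)$.

*Step 1: an error at each scale.* Let $\xi$ and $\xi'$ differ only in coordinate $j$. The two scenarios have the same capacities through period $j$. Demand grows by at most $2N_j$ after that period. So, between period $j$ and period $t$, the two scenarios together install at most $4N_j+e^\xi+e^{\xi'}$ further units.

Call a level-$(j-1)$ cell *clean* if it contains none of these units. The two cumulative demand functions differ by $1/2$ on the left half of each level-$j$ cell and agree on the right half. Consequently, $F^\xi-F^{\xi'}$ is constant on each clean cell. Its value lies in $\mathbb Z+\frac12$ in a left half and in $\mathbb Z$ in a right half.

The average of $F^\xi-F^{\xi'}$ over a level-$j$ cell is at distance at least $1/4$ from one of these two sets. Thus, in one half of every level-$j$ cell, we have $|\Delta_j(F^\xi-F^{\xi'})|\ge1/4$ on all clean cells. There are $32N_j$ level-$(j-1)$ cells, so
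$$\Pr_y\big[|\Delta_jF^\xi|\ge\tfrac18\big]+\Pr_y\big[|\Delta_jF^{\xi'}|\ge\tfrac18\big]\ge\frac12-\frac{4N_j+e^\xi+e^{\xi'}}{32N_j}.$$

Put $J'=\lceil J/2\rceil$. For $j\le J'$ we have $N_j\ge\gamma\sqrt J\ge\mathbb E\,e^\xi$, so the right-hand side has mean at least $5/16$. Therefore
$$\Pr_{\xi,y}\big[|\Delta_jF^\xi(y)|\ge\tfrac18\big]\ge\tfrac18,\qquad j=1,\dots,J'.$$

*Step 2: combining the scales.* The number of $j\le J'$ with $|\Delta_jF^\xi(y)|\ge1/8$ is at most $J'$ and has mean at least $J'/8$. It is therefore at least $J'/16$ with probability at least $1/16$. On this event,
$$\Big(\sum_j(\Delta_jF^\xi(y))^2\Big)^{1/2}\ge\sqrt{J'}/32.$$
For fixed $\xi$, the sequence $Y_r=(P_{J-r}-P_J)F^\xi(y)$ is a martingale, and $P_0F^\xi=F^\xi$. Applying (4) and averaging over $\xi$ gives
$$\mathbb E_{\xi,y}|F^\xi-P_JF^\xi|\ge\sqrt{J'}/1536.$$

*Step 3: converting the error to cost.* Level-$J$ cells have length $\Lambda/\gamma\le f$, and $I$ is monotone. Hence $\int_0^\Lambda|I-P_JI|\le fe$. By (3),
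$$\int_0^\Lambda|F^\xi-P_JF^\xi|\le2\int|F^\xi-I|+fe^\xi\le2w^\xi.$$
Thus $\mathbb E\,w^\xi\ge\Lambda\sqrt{J'}/3072$, which proves (5). There are $T-J\ge T/2$ periods $t\ge J+1$, and (2) completes the proof. ∎

### Proof of Theorem 3

Halász (1981) proved that, for an absolute $c_0>0$, every set $\mathcal P$ of $R$ points in $[0,1)^2$ satisfies
$$\int_0^1\!\!\int_0^1\big|\#(\mathcal P\cap([0,u]\times[0,v]))-Ruv\big|\,du\,dv\ge c_0\sqrt{\log R}.\tag{6}$$

Let $a=\Lambda/(2\gamma)$, so that $2a\le f$. For $k=0,\dots,\gamma-1$, block $k$ is the interval $[2ak,2ak+a)$, with sites $2ak+ra/R$ for $r=0,\dots,R-1$. An empty interval of length $a$ follows each block. In period $t$, every site has demand $\tau_t/R$, where
$$\tau_t=\min\{R,\lceil t/\lfloor T/R\rfloor\rceil\}.$$
Each value $\tau\in\{1,\dots,R\}$ occurs in at least $T/(2R)$ periods.

Fix a period. For $y\in[2ak,2ak+2a)$, let $\Phi_k(y)$ be capacity minus demand in $[2ak,y]$. It equals $(F-I)(y)$, minus the constant value of $F-I$ on the preceding empty interval, plus the idle capacity in $[2ak,y]$. For $k=0$, the constant is zero. By (3),
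$$\sum_k\int|\Phi_k|\le3\int|F-I|+2ae\le3w_t.$$

List the units of block $k$ in order of installation, and pad the list arbitrarily if it has fewer than $R$ entries. Define $\tilde\Phi_k$ on the block in the same way as $\Phi_k$, using the first $\tau_t$ listed units as the capacity. The two sets of units are nested. Hence $|\Phi_k-\tilde\Phi_k|$ is at most the constant value of $|\Phi_k|$ on the following empty interval, and so $\int|\Phi_k|\ge\int_{\text{block }k}|\tilde\Phi_k|$.

Let the $r$-th listed unit be at $2ak+au_r$, and take $\mathcal P=\{(u_r,(r-1)/R):1\le r\le R\}$. For $v\in[(\tau_t-1)/R,\tau_t/R)$, the integrand in (6) is within 2 of $|\tilde\Phi_k(2ak+au)|$. Summing over blocks and periods gives
$$\sum_tw_t\ge\frac{T\Lambda}{12}\big(c_0\sqrt{\log R}-2\big).$$
The result follows from (2), since the two models coincide for a single scenario. ∎

### Proof of Theorem 1

The upper bounds follow from Theorem 4, whose cost estimates also hold for real data. For the lower bounds, we start with two single-scenario instances.

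One customer with demand $1/2$ gives a gap of at least $Tf/2$. Next, take $M$ sites with spacing $\delta=\min\{f,\Lambda/M\}$ and demand $1/2$ each. If $U_i$ is the capacity used at site $i$, then
$$M/2\le\sum_i|X_i-\tfrac12|\le e+\sum_i|U_i-\tfrac12|.$$
The operational cost is at least $\frac\delta2\sum_i|U_i-\frac12|$. Hence $w_t\ge\delta M/4$, and the gap is at least $T\min\{Mf,\Lambda\}/4$. These two instances prove the lower bound whenever $\kappa=\kappa(B)$ is below a fixed constant.

Now let $\kappa$ be large. Then $M/\gamma\ge\bar M/2\ge2^{\kappa/2}$. If $B\ge\kappa/2$, apply Theorem 2 with $J=\lfloor\kappa/10\rfloor$. Otherwise $\log 2T\ge\kappa/2$, and we apply Theorem 3 with $R=\lfloor2^{\kappa/2-1}\rfloor$. In both cases the gap is $\Omega(T\Lambda\sqrt\kappa)$.

For $B=0$, this argument uses only single-scenario instances. It therefore also proves the lower bound on $\Gamma^{TS}$. ∎

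### Proof of Corollary 1

We have $\mathrm{VMS}^{LP}-\mathrm{VMS}=G^{MS}-G^{TS}$, which gives the first pair of inequalities. By its construction, $\mathrm{VMS}^{UB}$ is the objective value of a feasible two-stage solution minus $z^{MSLP}$. It is thus at least $z^{TS}-z^{MSLP}=\mathrm{VMS}+G^{MS}$. Similarly, $\mathrm{VMS}^{LB1}$ is $z^{TSLP}$ minus the objective value of a feasible multistage solution, so it is at most $\mathrm{VMS}-G^{TS}$.

On the stated instances, Theorem 2 gives $G^{MS}=\Omega(fT^{3/2})$, while Theorem 1 gives $G^{TS}=O(fT\sqrt{\log 2T})$. ∎

### Proof of Proposition 2

Each $Z_n(u)$ is nonnegative and has total $|b_n|$. For uniform $u$, the number $(Z_n(u)-b_n)_{[i]}$ has absolute value below 1, mean zero and variance at most $1/4$. Some choice of $u$ therefore raises $\sum_i\ell_iD_{[i]}^2$ by at most $\Lambda/4$ over its value at the parent. At node $n$ this sum is at most $\Lambda t_n/4$, and the Cauchy–Schwarz inequality gives $\|D_n\|_\ell\le\Lambda\sqrt{t_n}/2$.

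For any rounding, (1) and the monotonicity and translation invariance of $\rho_n$ give
$$\mathbb F(X)\le\mathbb F(x)+\sum_np_n\big(2f+\Lambda+\hat D_n\big).\tag{7}$$
This yields the stated cost bound. ∎

### Proof of Proposition 4

Proposition 3, proved in Appendix B, and the Cauchy–Schwarz inequality give
$$\sum_y|F_k(y)|=O\big(K\sqrt{\log K}\big).\tag{8}$$

*(i)* Let $\beta_i=\lfloor M\ell_i/\Lambda\rfloor+1$. Put facility $i$ at position $z_i$, where $z_1=0$ and $z_{i+1}=z_i+2\beta_i$. Then $z_M<4M$. Let $K$ be the least power of two with $K\ge4M$.

At node $n$, represent $b_n$ by particles of mass $1/Q$ at these positions, and divide them into $|b_n|$ packets. Answer the packets starting from the state that the rule reached at the parent. For each answer, install one unit at the nearest facility, breaking ties to the left.

If $F$ is the current function $F_k$, then $(D_n)_{[i]}=F(z_i+\beta_i)$. No input particle lies strictly between two facilities, so $F$ is nondecreasing on $\{z_i,\dots,z_{i+1}-1\}$. Hence
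$$\beta_i|F(z_i+\beta_i)|\le\sum_{z_i\le y<z_{i+1}}|F(y)|.$$
Since $\ell_i\le\Lambda\beta_i/M$ and $K<8M$, the claim follows from (8).

*(ii)* Partition the tree into *segments*. The root and each child of a branching node form singleton segments. The other nodes have no siblings, and we divide them into maximal paths. A scenario meets at most $2B+2$ segments and contains each of them entirely.

Contract each segment, add up its increments, and apply the rule of Proposition 2. A segment with total increment $b$ receives an integer vector $Z$ with $|Z|=|b|$ and $|(Z-b)_{[i]}|<1$ for all $i$. At the last node of every segment,
$$\|D_n\|_\ell\le\Lambda\sqrt{2B+2}/2.$$
This bounds $\hat D_n$ on singleton segments, and it bounds the error inherited by every other segment.

It remains to schedule the units of $Z$ within a path segment. Index its nodes by $r=0,\dots,R-1$, with increments $b_0,\dots,b_{R-1}$. Let $K$ be the least power of two with $K\ge2R$.

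Represent each $b_r$ by particles of mass $1/Q$ at position $r$. List all these particles in order of facility, and cut the list into $|Z|$ consecutive packets. List the units of $Z$ in order of facility as well. Apply Proposition 3, and take the answer to the $k$-th packet as the provisional date of the $k$-th unit. Finally, sort the units by provisional date, and install the first $|b_0|+\dots+|b_r|$ of them by node $r$.

Fix $i$ and put $k=Z_{[i]}$. We compare three pairs of quantities at node $r$.

- The particles in the first $k$ packets and those belonging to facilities $1,\dots,i$ form nested sets, whose masses differ by less than 1.
- Among the first $k$ units, the number with provisional date at most $r$ differs by $F_k(r)$ from the mass of the first $k$ packets at positions at most $r$.
- The units with provisional date at most $r$ and those installed by node $r$ form nested sets, whose sizes differ by $|F_{|Z|}(r)|$.

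The segment therefore contributes at most $1+|F_k(r)|+|F_{|Z|}(r)|$ to the $i$-th prefix error at node $r$. By (8), these contributions sum over $r$ to $O(R\sqrt{\log 2R})$. Multiply by $\ell_i$, sum over $i$, add the inherited error, and sum over the segments of a scenario. ∎

### Proof of Theorem 4

We return the best of at most three plans. Rounding every capacity up loses at most $TMf$. By (7), Proposition 4(ii) loses $O(T(f+\Lambda\sqrt{B+\log 2T}))$. If $\Lambda\ge Mf$, the first plan already suffices.

Otherwise, divide the facilities into $\gamma\le M$ consecutive groups, each of size at most $\lceil M/\gamma\rceil\le\bar M+1$. As the network length of a group, take the sum of its internal $\ell$-values plus $\Lambda/\gamma$. These lengths sum to at most $2\Lambda$. Apply the preprocessing and Proposition 4(i) to each group separately. By the group form of Proposition 1, every node cost rises by at most
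$$2\gamma f+O\big(\Lambda\sqrt{\log(2+\bar M)}\big),$$
and $\gamma f\le f+\Lambda$. This proves the multistage bound.

For the two-stage model, round the LP plan as a single path of $T$ nodes, so that $B=0$. The bound (1) for period $t$ then holds at every scenario node of that period, and the same estimates apply. ∎

## Appendix B: Proof of Proposition 3

The rule exchanges particles between the current packet and bounded stocks until the packet occupies one site. That site is the answer. The error is then a sum of contributions from the stocks. We control their first moments so that contributions at different scales are almost orthogonal.

### Windows and stocks

For a power of two $s$, a *cell* of scale $s$ is a set $\{js,\dots,js+s-1\}$. A *window* of rank $(s,q)$ consists of $q$ consecutive cells of scale $s$ inside $\{0,\dots,K-1\}$. We allow $7\le q\le12$ for every $s$, and also $2\le q\le6$ for $s=1$. Ranks are ordered lexicographically. The first and last cells of a window are its *end cells*.

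Suppose that a packet occupies more than one site. Take the least scale at which it spans at most 12 cells. If this scale exceeds 1, the packet spans at least 7 cells. The spanned cells form the *window of the packet*. A packet that lies in a window $W$ and misses an end cell of $W$ either occupies one site or has a window of lower rank than $W$.

For $q\ge7$, the *home* $H_W$ of $W$ is its fourth cell, and its *core* consists of its third, fourth and fifth cells. If $s\ge8$, the *children* of $W$ are the eight windows of rank $(s/8,q)$ whose homes partition $H_W$. Each child extends at most eight of its own cells beyond its home. All descendants of $W$ therefore lie in the core of $W$. For $q\le6$, the home is the first cell, and there are no children or parents. This makes the windows a forest.

Each window holds a stock of $50Q$ particles. Initially, half are at its first site and half at its last site. Its *tilt* is
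$$\theta_W=\frac{\text{sum of current stock positions}-\text{sum of initial stock positions}}{sQ}.$$
One exchange within $W$ changes $\theta_W$ by at most $\varepsilon=12/Q$. We call $W$ *balanced* if $|\theta_W|\le\varepsilon$.

Define recursively $\mu_W=\theta_W+\nu_W$, where $\nu_W$ is the average of $\mu$ over the children of $W$, or zero if it has none. Let $\sigma_W=1$ if $\nu_W\le0$, and $\sigma_W=-1$ otherwise. We maintain two invariants, both of which hold initially.

- **(I)** $-\varepsilon\le\sigma_W\theta_W\le12$. In particular, $|\theta_W|\le12$.
- **(II)** If $W$ is not balanced, each end cell contains at least $Q|\theta_W|$ stock particles.

### Two operations

**Narrow$(W)$** is applied when $W$ is the window of the packet. It has two phases.

*Phase 1.* While the packet meets both end cells and the stock has a particle outside them, exchange that particle for a packet particle. Take the packet particle from the left end cell if $\theta_W>0$, and from the right end cell otherwise.

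After each exchange, either $W$ is balanced, or its tilt has the same sign and a smaller magnitude. The stocks in the end cells do not shrink. Both invariants are therefore preserved.

*Phase 2.* If the packet still meets both end cells, the entire stock lies in those cells. Suppose that the left one holds $uQ$ particles. Then
$$\theta_W\ge(50-u)(q-1)-25(q-1/s).$$
For $s=1$, the right-hand side is $(25-u)(q-1)$. For $s\ge2$, it is at least $(25-u)(q-1)-25$, and $q\ge7$. In either case, $u<13$ would give $\theta_W>12$. By symmetry, each end cell holds at least $13Q$ stock particles.

Two moves are thus available. We can exchange all packet particles in the right end cell for stock particles in the left end cell, or do the reverse. One move lowers $\sigma_W\theta_W$ by some amount $a$, and the other raises it by some amount $a'$. The packet has $Q$ particles, so $a+a'\le Q\varepsilon=12$.

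Make the lowering move if it leaves $\sigma_W\theta_W\ge-\varepsilon$. Otherwise make the raising move, which leaves $\sigma_W\theta_W<a+a'\le12$. This preserves (I). Each end cell retains at least $12Q$ stock particles, so (II) holds.

**Balance$(W)$** is applied when $W$ is not balanced and the packet lies in its core. While $W$ is not balanced and the packet has a particle in the core, exchange that particle for a stock particle. Take the stock particle from the right end cell if $\theta_W>0$, and from the left end cell otherwise.

Such a particle exists by (II). A full cell separates the core from each end cell, so an exchange lowers $|\theta_W|$ by an amount between $1/Q$ and $\varepsilon$. The sign of the tilt does not change. The stock in one end cell drops by one, and $Q|\theta_W|$ drops by at least one. Both invariants are preserved. At the end, either $W$ is balanced, or $Q$ exchanges have lowered $|\theta_W|$ by at least 1.

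After either operation, the packet lies in $W$ and misses one of its end cells.

### The rule

While the packet occupies more than one site:

1. Let $W$ be the window of the packet.
2. If a proper ancestor of $W$ is not balanced, apply Balance to the highest such ancestor.
3. Otherwise, apply Narrow$(W)$.

When the packet occupies one site, output that site.

Whenever a window is modified, all its proper ancestors are balanced. Only their signs $\sigma$ can change, and a balanced window satisfies (I) with either sign. The invariants therefore hold throughout.

By (I) and the definition of $\sigma_W$, we have $|\mu_W|\le\max\{12,|\nu_W|+\varepsilon\}$. The forest has height at most $\log K\le Q$, so
$$|\mu_W|\le24\quad\text{for every window }W.\tag{9}$$

### Running time

Only Narrow can unbalance a window. Each call of Narrow$(W)$ is followed by at most 12 calls of Balance$(W)$ before the next call of Narrow$(W)$.

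Between two Narrow calls of the same rank, either a new packet arrives or Balance is called at a strictly higher rank. Let $A_r$ count the Narrow calls of rank $r$ in any finite part of the execution involving at most $k$ packets. Then
$$A_r\le k+12\sum_{r'>r}A_{r'}.$$
There are $O(\log K)$ ranks, so the total number of calls is at most $k\,13^{O(\log K)}=kK^{O(1)}$. Each call makes at most $Q$ exchanges. Hence the rule terminates in polynomial time.

### The error

Consider a moment at which $k$ packets have been answered. Let $\phi_W(y)$ be the initial number of stock particles of $W$ at sites at most $y$, minus the current number, divided by $Q$. Exchanges conserve particles, so
$$F_k=\sum_W\phi_W.$$
If $W$ has scale $s$, then $\phi_W$ is supported in $W$, has total variation at most 100, and has sum $s\theta_W$. Define
$$\psi_W=\phi_W-\mu_W\mathbf 1_{H_W}+\sum_{V\text{ child of }W}\mu_V\mathbf 1_{H_V}.$$
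This function is supported in $W$, and its sum is $s(\theta_W-\mu_W+\nu_W)=0$. By (9), its supremum norm and total variation are $O(1)$. The added terms telescope, which gives
$$F_k=\sum_W\psi_W+\sum_{W\text{ a root}}\mu_W\mathbf 1_{H_W}.\tag{10}$$

Take two distinct windows with the same $q\ge7$ whose scales differ by a power of 8. If their homes meet, one is an ancestor of the other. Each site therefore lies in the homes of at most $6\cdot3+5=23$ roots. By (9), the second sum in (10) has squared Euclidean norm $O(K)$.

For the first sum, let $W$ have scale $s$ and let $V$ have scale $s'\le s$. Since $\psi_V$ has sum zero and is supported on at most $12s'$ sites,
$$|\langle\psi_W,\psi_V\rangle|=O(s')\cdot\mathrm{var}_V(\psi_W),$$
where $\mathrm{var}_V$ denotes total variation within $V$. A pair of adjacent sites lies in at most $2+3+\dots+12=77$ windows of each scale. Summing over all $V$ of scale $s'$ thus gives $O(s')$, and summing over the powers of two $s'\le s$ gives $O(s)$.

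There are at most $11K/s$ windows of scale $s$, and there are $O(\log K)$ scales. Consequently,
$$\Big\|\sum_W\psi_W\Big\|_2^2=O(K\log K).$$
Together with (10), this proves Proposition 3. ∎
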